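# Wide basins of attraction of $k$-means: how good and how many

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stationary points of Lloyd's algorithm that attract a whole ball, in the distance that Tang and Monteleoni use to analyze stochastic $k$-means. Call such a point $b$-wide if the radius of the ball is $b$ times its cost. We show that on every dataset, a $b$-wide point is an $O(1/b)$-approximation for $b\le1$, and is the unique optimum once $b$ exceeds an absolute constant. The number of $b$-wide points is at most $(k/b)^{O(1/b^2)}$, whatever the size and dimension of the data, and a sampling procedure finds them. For small $b$ and $k\ge b^{-3}$, the largest possible number is $k^{\Theta(1/b^2)}$. It drops to $k^{\Theta(1/b)}$ if the ball must be attracted in a single iteration. The main lower bound is a dataset on which Lloyd's algorithm decodes an error-correcting code.

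## 1 Introduction

Lloyd's algorithm (batch $k$-means) [2] can stop at very many solutions, and they can be arbitrarily worse than the optimum [3]. Tang and Monteleoni [1] attach to a stationary point a basin of attraction: a ball from which the algorithm returns to that point. Their convergence analysis of stochastic $k$-means depends on the radii of these balls. Their guarantee on the final cost comes from showing that, on clusterable data, the optimum has a large one.

We ask the converse questions. Can a bad stationary point have a large basin? How many large basins fit into one dataset? Can they all be found?

Our main contribution is an answer to these questions that assumes nothing about the data. The upper bounds rest on two properties of a point with a large basin: its centroids are far apart, and its Voronoi boundaries avoid dense parts of the data. The lower bound shows that Lloyd's algorithm can repair some clusters using information held in others. This allows far more large basins than a one-iteration analysis would predict.

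**Notation.** The dataset $X$ is a multiset of $n$ points in $\mathbb R^d$, with more than $k\ge2$ distinct points. A solution is a tuple $C=(c_1,\dots,c_k)$. Its cost is $\phi(C)=\sum_{x\in X}\min_r\|x-c_r\|^2$, and the least cost is $\phi^{opt}>0$. Solutions that differ only in order are counted once. We write $m(Y)$ for the mean of $Y$, and often use the identity

$$\sum_{x\in Y}\|x-c\|^2=\sum_{x\in Y}\|x-m(Y)\|^2+|Y|\,\|c-m(Y)\|^2.\tag{1}$$

Implied constants are absolute unless stated otherwise, and none is optimized.

## 2 A framework for measuring basins in the solution space

An iteration of batch $k$-means assigns each point to its nearest centroid, with ties going to the smallest index. It then outputs the means of the nonempty clusters. Thus a centroid with an empty cluster is dropped, as in the map from clusterings to centroids in [1, Section 2].

A *stationary point* $C^*$ consists of the means $c_r^*=m(A_r)$ of a partition into $k$ nonempty clusters in which every point is assigned to a nearest mean. Put $n_r=|A_r|$ and $\phi^*=\phi(C^*)$. The distance used in [1] is

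$$\Delta(C,C^*)=\min_\pi\sum_r n_r\|c_{\pi(r)}-c_r^*\|^2,$$

where $\pi$ ranges over permutations.

**Definition 1 (Wide points).** A stationary point $C^*$ is *$b$-wide* if batch $k$-means ends at $C^*$ from every $C$ with $\Delta(C,C^*)<b\phi^*$.

**Definition 2 (Wide in one step).** It is *$b$-wide in one step* if, whenever $\sum_r n_r\|c_r-c_r^*\|^2<b\phi^*$, every $x\in A_r$ is strictly closer to $c_r$ than to any other $c_s$.

Definition 2 implies Definition 1. It corresponds to $(b,0)$-stability in [1], and its smallest radius over all stationary points plays the role of their $r_{\min}$. More generally, [1, Lemma 3] states that an iteration contracts $\Delta$ by a factor $\alpha<1$ in the ball around a $(b,\alpha)$-stable point. Such a point is therefore $b$-wide. Definition 1 asks for no rate of contraction.

**Lemma 1.** *Let $C^*$ be $b$-wide, with $b>0$. Put $\rho=b\phi^*$ and $t_r=\sqrt{\rho/n_r}$. Then:*

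**(I1)** *$\phi(C)>\phi^*$ whenever $0<\Delta(C,C^*)<\rho$.*

**(I2)** *$\|c_r^*-c_s^*\|\ge t_r$ for all $s\ne r$.*

The convention on empty clusters is needed only for this lemma. No empty cluster arises in our lower bounds.

## 3 Main result

Our first result says that the basin of any non-optimal stationary point has radius $O(\phi^{opt})$.

**Theorem 1.** *Let $C^*$ be $b$-wide. Every solution $O$ with $\phi(O)\le10^{-5}b\phi^*$ satisfies $\Delta(O,C^*)\le2\phi(O)$. Consequently, either $C^*$ is the unique optimal solution or*

$$\phi^*<\frac{10^5}{b}\,\phi^{opt}.$$

*For every $b\in(0,1)$, some dataset has a $b$-wide point with $\phi^*=\phi^{opt}/b$.*

In particular, $b\ge10^5$ forces optimality for every $k$, $n$ and $d$. The theorem also bounds the cost of the limit in the local convergence result for stochastic $k$-means [1, Theorem 3], without the separation, margin and balance assumptions (B1)–(B3) of that paper.

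Next, let $\mathcal N(k,b)$ be the supremum, over all datasets in all dimensions, of the number of $b$-wide points. Define $\mathcal N_1(k,b)$ likewise for points that are $b$-wide in one step. We bound both by producing seeds in the basins.

> **Algorithm 1: Seed list**
>
> **Input:** nonempty clusters $O_1,\dots,O_k$ partitioning $X$, with means $o_1,\dots,o_k$; integers $B$ and $R$.
>
> 1. Draw $\tau=2^{15}B^2$ points independently, choosing $x\in O_j$ with probability proportional to $\|x-o_j\|^2$. Let $Y$ consist of these points and $o_1,\dots,o_k$.
> 2. A *move* adds $(y-y')/h$ to one centroid, for some $y,y'\in Y$ and $h\in\{1,\dots,\tau\}$.
> 3. Output all solutions reachable from $(o_1,\dots,o_k)$ by $R$ moves.

**Theorem 2.** *For $0<b\le1$,*

$$\mathcal N(k,b)\le(k/b)^{O(1/b^2)}\qquad\text{and}\qquad\mathcal N_1(k,b)\le(k/b)^{O(1/b)}.$$

*Moreover, suppose the input of Algorithm 1 has cost at most $\lambda\phi^{opt}$, and let $B=\lceil\lambda/b\rceil$. With a suitable $R=O(B^2)$, the algorithm outputs $(kB)^{O(B^2)}$ seeds. For each $b$-wide point, with probability at least $1/2$, batch $k$-means reaches it from one of these seeds.*

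By a union bound, $O(b^{-2}\log(k/b)+\log(1/\delta))$ repetitions find all $b$-wide points with probability $1-\delta$. So for fixed $b$ and $\lambda$, a $b$-wide optimum is found exactly with a number of restarts polynomial in $k$. This counts restarts, not iterations within a run.

Both exponents are optimal up to constant factors.

**Theorem 3.** *There is an absolute constant $b_0>0$ such that, for all $0<b\le b_0$ and $k\ge b^{-3}$,*

$$\mathcal N(k,b)=k^{\Theta(1/b^2)}\qquad\text{and}\qquad\mathcal N_1(k,b)=k^{\Theta(1/b)}.$$

**Scope of the bounds.** We do not determine the count for small $k$. For $(b,\alpha)$-stable points with a fixed $\alpha\in(0,1)$, our results only place the exponent between the orders $1/b$ and $1/b^2$.

### 3.1 Related work and proof outline

Analyses of Lloyd's algorithm usually assume a well-separated target and deduce that it attracts good seeds [1, 4, 5]. Basins for particular Gaussian mixtures are studied in [7]. The closest result to Theorem 1 is that of Qian, Zhang and Chen [6], who describe all local minima for ball and Gaussian mixtures whose separation grows polynomially in $k$. Lemma 2 below is a finite-scale, distribution-free form of their idea that a local minimum cannot have much mass on a Voronoi boundary.

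Counting Voronoi partitions bounds the number of stationary points by $n^{O(kd)}$ [8]. By (1), the list-$k$-means algorithm of Bhattacharya, Jaiswal and Kumar [9] implies $\mathcal N(k,b)\le(k/b)^{O(k/b)}$, which is exponential in $k$. For a separated *optimum*, Awasthi, Blum and Sheffet [10] gave an approximation scheme polynomial in $k$. Its exponent was improved in [11, 12], to about $1/(\beta\varepsilon)$ for separation $\beta$ and accuracy $\varepsilon$.

Algorithm 1 takes its single round of squared-distance sampling from Goyal, Jaiswal and Kumar [11], and its analysis uses Maurey's empirical method [13]. What Theorem 2 adds is an approximation in $\Delta$ of every separated stationary point, optimal or not. We know of no earlier counterpart to Theorem 1 for arbitrary data, or to the lower bound $k^{\Omega(1/b^2)}$. The latter borrows two ideas from associative memories: taking codewords as attractors [14], and using one hidden unit per stored pattern [15].

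**Boundaries of a wide point carry little mass.** If many points lie close to one spot on a boundary, a small shift of one centroid lowers the cost. This gives the following lemma.

**Lemma 2.** *Assume (I1) and (I2). If a closed ball of radius $t_r/100$ contains a point of $A_r$ and a point of another cluster, then it contains at most $n_r/3$ data points.*

**A wide point is a few moves from any good clustering.** By (I2), all but $O(B)$ of its centroids have a unique nearby mean in the input of Algorithm 1. For these centroids, only the points on which the two clusterings disagree need to be sampled.

**Lemma 3.** *In the setting of Theorem 2, fix a $b$-wide point $C^*$. Each of the following holds with probability at least $1/2$.*

*(a) With a suitable $R=O(B^2)$, some seed $\hat C$ has $\Delta(\hat C,C^*)<\rho$.*

*(b) With a suitable $R=O(B)$, some seed $\hat C$ has, after relabeling, $n_r\|\hat c_r-c_r^*\|^2\le\rho/4$ for every $r$.*

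**Proof idea of Theorem 1.** If $\phi(O)$ is much smaller than $\rho$, the data concentrate in $k$ small balls. By Lemma 2, a ball that is cut by a boundary supplies at most a third of a cluster. There are $k$ clusters to supply, so the balls and the clusters correspond one to one. This puts $O$ in the basin of $C^*$.

**Proof idea of Theorem 3.** We store a word of length $M=\Theta(1/b^2)$ over $q\approx k/M$ letters. Position $i$ is a chain of light points, and its letter records which of $q$ centroids holds the chain. The chain is calibrated so that a centroid is almost indifferent to how much of it it holds. A very weak signal can then transfer the chain, point by point, to another centroid. One further centroid reads all positions, recognizes the nearby codeword, and supplies that signal.

## Appendix A: proof for Section 2

**Proof of Lemma 1.** A run that ends at $C^*$ drops no centroid. By (1), each of its iterations that moves a centroid strictly lowers the cost. If $\Delta(C,C^*)>0$, some iteration does so. This proves (I1).

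For (I2), replace $c_r^*$ by a second copy of $c_s^*$. One of the two copies is dropped at once, so the run does not end at $C^*$. Hence $\rho\le n_r\|c_r^*-c_s^*\|^2$. ∎

## Appendix B: proofs of the upper bounds

### B.1 Proofs leading to Theorem 1

**Proof of Lemma 2.** Let $d_r(x)=\min_{s\ne r}\|x-c_s^*\|$. On the segment between the two given points there is a point $z$ with $\|z-c_r^*\|=d_r(z)=:L$. By (I2), $L\ge t_r/2$. Every point of the ball is within $\ell:=t_r/50\le L/25$ of $z$.

Let $u=(z-c_r^*)/L$, and move the $r$-th centroid to $c_r^*\pm4\ell u$. The new solution is at distance at most $16n_r\ell^2<\rho$ from $C^*$. With the assignments unchanged, its cost is $\phi^*+16n_r\ell^2$. So by (I1), reassigning points saves at most $16n_r\ell^2$.

Take the plus sign. A data point of the ball outside $A_r$ is at distance at least $L-\ell$ from its own centroid and at most $L-3\ell$ from the moved one. Reassigning it saves at least $4\ell(L-2\ell)$.

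Take the minus sign. A point of the ball in $A_r$ is at distance at least $L+3\ell$ from the moved centroid and at most $L+\ell$ from another one. Reassigning it saves at least $4\ell(L+2\ell)$.

The number of data points in the ball is therefore at most

$$\frac{4n_r\ell}{L-2\ell}+\frac{4n_r\ell}{L+2\ell}\le4n_r\Big(\frac1{23}+\frac1{27}\Big)<\frac{n_r}3.\qquad∎$$

**Proof of Theorem 1.** Let $O_1,\dots,O_k$ be the Voronoi clusters of $O=(o_1,\dots,o_k)$. Put $\nu(x)=x-o_j$ for $x\in O_j$, and $\psi=\phi(O)\le10^{-5}\rho$.

Give each $x\in A_r$ the weight $1/n_r$, so that every cluster has weight 1. Call $x\in A_r$ *good* if $\|\nu(x)\|\le t_r/100$. Any other point has weight less than $10^4\|\nu(x)\|^2/\rho$. So the points that are not good have total weight at most $1/10$.

Call an index $j$ *pure* if $O_j$ has good points and they all lie in one cluster $A_r$. If $j$ is not pure, the good points of $O_j$ have weight at most $1/3$. Indeed, if there are any, let $A_r$ be the smallest cluster containing one. They all lie within $t_r/100$ of $o_j$, each has weight at most $1/n_r$, and Lemma 2 applies.

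Suppose the pure indices correspond to $k'$ distinct clusters. At most $k-k'$ indices are not pure, so

$$k-\tfrac1{10}\le k'+\tfrac13(k-k').$$

Thus $k'=k$. Relabel so that $O_r$ and $A_r$ have the same good points. With $n_{rj}=|A_r\cap O_j|$, we claim that

$$\sum_{j\ne r}n_{rj}\le\frac{n_r}{10}\quad\text{for each }r,\qquad\sum_{r\ne j}n_{rj}\le\frac{n_j}{10}\quad\text{for each }j.\tag{2}$$

The first sum counts only points of $A_r$ that are not good. For the second, the ball of radius $t_j/100$ about $o_j$ contains at least $0.9n_j$ points of $A_j$. By Lemma 2 it contains no point of another cluster. So every $x\in O_j\setminus A_j$ has $\|\nu(x)\|>t_j/100$, and there are at most $10^4\psi/t_j^2\le n_j/10$ such points.

Let $\delta_r=\|o_r-c_r^*\|$. For $x\in A_r\cap O_j$ with $j\ne r$, stationarity gives

$$\|x-o_r\|\le\|x-c_j^*\|+\delta_r\le\|\nu(x)\|+\delta_j+\delta_r.$$

Since $\delta_r$ is at most the average of $\|x-o_r\|$ over $A_r$,

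$$0.9\,\delta_r\le\frac1{n_r}\sum_{x\in A_r}\|\nu(x)\|+\frac1{n_r}\sum_{j\ne r}n_{rj}\delta_j.$$

Take the norm $|a|=(\sum_r n_ra_r^2)^{1/2}$ of both sides. By Cauchy–Schwarz and (2), the two terms on the right have norms at most $\sqrt\psi$ and $|\delta|/10$. Hence $\Delta(O,C^*)\le|\delta|^2\le\psi/0.64\le2\psi$.

If $\rho\ge10^5\phi^{opt}$, this applies to every optimal $O$ and gives $\Delta(O,C^*)<\rho$. Then (I1) forces $O=C^*$.

For the last claim we use the four-point example of [3]. Let $k=3$, $X=\{-\sqrt b,\sqrt b,99,101\}$ and $C^*=(-\sqrt b,\sqrt b,100)$. Then $\phi^*=2$ and $\phi^{opt}=2b$. In the ball of radius $2b$, the displacements of the first two centroids sum to less than $2\sqrt b$, and that of the third is less than 1. So no assignment changes. ∎

### B.2 Proofs leading to Theorem 2

**Proof of Lemma 3.** For $x\in O_j\cap A_r$, put $o(x)=o_j$, $\nu(x)=x-o_j$ and $e(x)=\|o_j-c_r^*\|$. Both $\psi:=\sum_x\|\nu(x)\|^2$ and $\phi^*$ are at most $B\rho$, so $\sum_xe(x)^2\le4B\rho$.

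*Matching the clusters.* Let $U_r$ be the closed ball of radius $t_r/4$ about $c_r^*$. These balls are disjoint by (I2). Call $r$ *regular* if $o_j\in U_r$ for exactly one $j$.

If $U_r$ contains no $o_j$, then $\sum_{x\in A_r}e(x)^2>\rho/16$. This happens for at most $64B$ indices. There are $k$ balls and $k$ means, so no more balls contain several means than contain none. Thus at most $128B$ indices are irregular. Relabel so that $o_r\in U_r$ for every regular $r$.

Let $\sigma_r=1_{A_r}-1_{O_r}$ for regular $r$, and $\sigma_r=1_{A_r}$ otherwise. If $r$ is regular and $\sigma_r(x)\ne0$, then $e(x)>t_r/4$. For $x\in A_r\setminus O_r$ this follows from regularity, and for $x\in O_r\setminus A_r$ from (I2). In both cases $1/n_r\le16e(x)^2/\rho$. Each $x$ has $\sigma_r(x)\ne0$ for at most two indices, so

$$\sum_r\frac1{n_r}\sum_x|\sigma_r(x)|\le128B+128B=256B.\tag{3}$$

Let $\bar o_r$ be an input mean nearest to $c_r^*$. Then $\bar o_r=o_r$ for regular $r$, and $\|o(x)-\bar o_r\|\le2e(x)$ for $x\in A_r$. Since $\nu$ sums to zero on each $O_r$,

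$$c_r^*=\bar o_r+\frac1{n_r}\sum_x\sigma_r(x)\nu(x)+\frac1{n_r}\sum_{x:\,\sigma_r(x)=1}\big(o(x)-\bar o_r\big).$$

*Sampling.* Let $x_1,\dots,x_\tau$ be the sample. Define $\tilde c_r$ by replacing the middle term above with its unbiased estimate

$$\sum_{i=1}^{\tau}\frac{\psi}{\tau n_r\|\nu(x_i)\|^2}\,\sigma_r(x_i)\nu(x_i).$$

Bounding variances by second moments and using (3), we get $E\sum_r n_r\|\tilde c_r-c_r^*\|^2\le256B\psi/\tau\le\rho/128$. So with probability at least $7/8$,

$$\sum_r n_r\|\tilde c_r-c_r^*\|^2\le\rho/16.\tag{4}$$

Omit the terms with $\sigma_r=0$ and write $\tilde c_r=\bar o_r+\sum_l\kappa_lv_l$, with $\kappa_l>0$ and $v_l\in Y-Y$. Put $K_r=\sum_l\kappa_l$ and

$$V_r=n_r\sum_l\kappa_l\|v_l\|^2=\frac\psi\tau\sum_i|\sigma_r(x_i)|+\sum_{x:\,\sigma_r(x)=1}\|o(x)-\bar o_r\|^2.$$

By (3), $E\sum_rK_r\le512B$. For every sample, $\sum_rV_r\le2\psi+16B\rho\le18B\rho$.

*Rounding.* Fix the sample and an integer $h_r\in[1,\tau]$. Let $\hat c_r=\bar o_r+h_r^{-1}\sum_lZ_lv_l$, where the $Z_l$ are independent Poisson variables with means $h_r\kappa_l$. By Markov's inequality, some outcome satisfies both

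$$n_r\|\hat c_r-\tilde c_r\|^2\le3V_r/h_r\qquad\text{and}\qquad\sum_lZ_l\le3h_rK_r.$$

This $\hat c_r$ is reached from $o_r$ by at most $3h_rK_r$ moves, plus one if $r$ is irregular. Unused moves are filled by taking $y=y'$.

For (a), take every $h_r=216B$. The total rounding error is at most $\rho/4$, so (4) gives $\Delta(\hat C,C^*)\le(\frac14+\frac12)^2\rho<\rho$. With probability at least $3/4$ we have $\sum_rK_r\le2048B$, and then $O(B^2)$ moves suffice.

For (b), leave each regular centroid at $o_r$, where its error is at most $\rho/16$. For irregular $r$, take $h_r=1+\lfloor48V_r/\rho\rfloor\le\tau$. Its rounding error is at most $\rho/16$, so (4) gives $n_r\|\hat c_r-c_r^*\|^2\le\rho/4$. The number of moves is at most

$$\sum_{r\text{ irregular}}\big(1+3K_r+144K_rV_r/\rho\big).\tag{5}$$

For irregular $r$, the sampled and deterministic parts of $K_r$ each have expectation at most 1. The sample points are independent and each adds at most $\psi/\tau$ to $V_r$. Hence $\operatorname{Cov}(K_r,V_r)\le\psi/\tau\le\rho$, and $E[K_rV_r]\le2EV_r+\rho$. So (5) has expectation $O(B)$, and is $O(B)$ with probability at least $3/4$. ∎

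**Proof of Theorem 2.** The list has at most $(k\tau(k+\tau)^2)^R$ entries, so Lemma 3(a) gives the algorithmic claim.

Now take an optimal clustering as input, so that $B=\lceil1/b\rceil$. In expectation, at least half of all $b$-wide points are reached from the list. Each seed leads to at most one of them. Their number is therefore at most twice the bound on the list size.

If $C^*$ is $b$-wide in one step, take $\hat C$ from Lemma 3(b). For each $r\ne s$, apply Definition 2 to the solution obtained from $C^*$ by substituting only $\hat c_r$ and $\hat c_s$. It shows that every $x\in A_r$ is strictly closer to $\hat c_r$ than to $\hat c_s$. So $\hat C$ leads to $C^*$, and the same count applies with $R=O(B)$. ∎

## Appendix C: proofs leading to Theorem 3

### C.1 A dataset that stores a code

We give the points positive rational weights. Clearing denominators produces a multiset, and changes neither the iterates nor the ratio $\Delta/\phi^*$.

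Let $W$ be an integer above a large absolute constant, let $M=W^2$, and let $q\ge16$ be an integer. Below, $o(1)$ tends to zero as $W\to\infty$, uniformly in the other parameters.

Choose greedily, as in [16], a code $\Gamma\subset\{1,\dots,q\}^M$ in which any two words agree in at most $M/2$ positions. Each choice excludes at most $2^Mq^{M/2}$ words, so $|\Gamma|\ge q^{M/4}$. Put

$$\mu=\frac1{100q},\qquad L=\frac{10}\mu,\qquad\omega=\frac\mu{1000|\Gamma|},\qquad D=\frac{5NW\omega}{4MH}.$$

The integers $H,N,Z$ are chosen in this order, each sufficiently large given the earlier parameters, with $N$ a multiple of 100. In particular we require $H,Z\ge W^3$, $|\Gamma|D\le N/2000$ and $D\ge100L$. The middle condition does not involve $N$, which cancels.

Let $g$, $f_i$ and $e_{ia}$ be orthonormal vectors, for positions $i\le M$ and letters $a\le q$. In the table, $1\le j\le N$ and $v\in\Gamma$. The numbers $\xi_j,\eta_j$ will be fixed in Lemma 4, inside the box $|\xi_j-3|,|\eta_j-5|\le W^{-1/2}$.

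| Point | Location | Weight | Allowed clusters |
|---|---|---|---|
| hub | $0$ | $H$ | its own |
| anchor $(i,a)$ | $3f_i+e_{ia}$ | $W$ | its own |
| sink $i$ | $4f_i$ | $Z$ | its own |
| sink $0$ | $2g$ | $Z$ | its own |
| shared point $x_{ij}$ | $\xi_jf_i$ | $1/N$ | sink $i$, any anchor $(i,a)$ |
| private point $y_{iaj}$ | $\eta_je_{ia}$ | $\mu/N$ | hub, anchor $(i,a)$ |
| word point $z_v$ | $(1+\frac{15\mu}{8H})g+\frac1M\sum_ie_{i,v_i}$ | $\omega$ | hub, sink $0$ |

Call the points in the first four rows *posts*. We use one centroid per post, so $k=Mq+M+2$. A clustering is *proper* if it obeys the last column. The means of a proper clustering are within $O(1/W)$ of the posts.

The other points are within $o(1)$ of $3f_i$, $5e_{ia}$ or $g$. These three locations are at distance $1$, $5$ and $1$ from their allowed posts, and at least $\sqrt{29}-5>1/3$ farther from all other posts. Hence centroids within $0.01$ of the posts induce a proper clustering, and a proper clustering is always followed by a proper one.

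In a proper clustering, the *state* of anchor $(i,a)$ is the pair $(S_{ia},T_{ia})$. Here $S_{ia}$ indexes the shared points in its cluster, and $T_{ia}$ indexes its private points *in the hub's cluster*. States are ordered by inclusion in both components. For integers $s,t$, we write $(s,t)$ for the state $(\{j\le s\},\{j\le t\})$, with indices restricted to $1,\dots,N$.

A word $v$ is *on* if $z_v$ is in the hub's cluster. Put

$$h_{ia}=\#\{v\text{ on}:v_i=a\},\qquad\theta_v=\frac1{MN}\sum_i|T_{i,v_i}|.$$

Dropping the indices $i,a$, the centroid of an anchor in state $(S,T)$ is

$$c(S,T)=\frac{W(3f+e)+\frac1N\sum_{l\in S}x_l+\frac\mu N\sum_{l\notin T}y_l}{W+|S|/N+\mu(N-|T|)/N}.$$

Define its *scores*, which are the same functions for every anchor:

$$P_j(S,T)=\frac{NW}2\Big(\|x_j-4f\|^2-\|x_j-c(S,T)\|^2\Big),$$

$$Q_j(S,T)=\frac{NW}8\Big(\|y_j-c(S,T)\|^2-\eta_j^2+\frac{2\mu\eta_j}{HN}\sum_{l\in T}\eta_l\Big).$$

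**Lemma 4 (Calibration).** *Adding an element to $S$ raises every $P_j$ and $Q_j$ by an amount in $[0.99,1.01]$. Adding an element to $T$ raises each of them by an amount in $[3\mu,7\mu]$. Moreover, the numbers $\xi_j,\eta_j$ can be chosen so that, for all $j$,*

$$Q_j(j,j)=-\frac D2,\qquad P_j(j,j)=p_j:=\begin{cases}-1,&j\le N/2,\\ 3,&j>N/2.\end{cases}$$

**Proof.** Throughout the box, $c=3f+e+O(1/W)$. So $x_j-c=-e+o(1)$ and $y_j-c=4e-3f+o(1)$.

Adding an element to $S$ moves $c$ by $(-e+o(1))/(NW)$. This raises both scores by $1+o(1)$. Adding an element to $T$ moves $c$ by $-\mu(4e-3f+o(1))/(NW)$. This raises $P_j$ by $(4+o(1))\mu$ and $Q_j$ by $(25/4+o(1))\mu$. Here the last term of $Q_j$ contributes only $O(\mu W/H)$.

Expanding the squares gives

$$\frac{P_j}{NW}=3-\xi_j+O(1/W),\qquad\frac{4Q_j}{NW}=5-\eta_j+O(1/W).$$

Therefore the continuous map

$$\xi_j\mapsto\xi_j+\frac{P_j(j,j)-p_j}{NW},\qquad\eta_j\mapsto\eta_j+\frac{4Q_j(j,j)+2D}{NW}\qquad(1\le j\le N)$$

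sends the box into itself. Brouwer's theorem gives a fixed point, which satisfies the required equations. ∎

**Lemma 5 (Update rule).** *From a proper clustering, the next assignment obeys the following rules.*

**(R1)** *The point $x_{ij}$ goes to an anchor if some anchor of position $i$ has $P_j>1/2$. It never goes to an anchor whose $P_j$ is below $-1/2$, or below that of another anchor of position $i$.*

**(R2)** *The point $y_{iaj}$ goes to the hub if its anchor has $Q_j>N/1000$, and to its anchor if $Q_j<-N/1000$. It also goes to the hub if $h_{ia}=1$ and $Q_j>-3D/4$, and to its anchor if $h_{ia}=0$ and $Q_j<-D/4$.*

**(R3)** *The word $v$ is on next if $\theta_v>0.9$, and off if $\theta_v<0.6$.*

**Proof.** The centroid of each sink is within $O(1/Z)$ of its post. For large $Z$, this gives (R1).

The hub's centroid is

$$c_0=\frac1H\Big(\frac\mu N\sum_{i,a}\sum_{l\in T_{ia}}y_{ial}+\omega\sum_{v\text{ on}}z_v\Big)+O_{W,q}(H^{-2}).$$

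By orthogonality,

$$\frac{NW}8\Big(\|y_{iaj}-c(S_{ia},T_{ia})\|^2-\|y_{iaj}-c_0\|^2\Big)=Q_j+\frac{\eta_j}5Dh_{ia}+O_{W,q}(N/H^2).$$

Since $D$ is proportional to $N/H$, the error is at most $D/100$ for large $H$, whatever $N$ is. Together with $h_{ia}D\le N/2000$, this gives (R2).

Finally,

$$\|z_v-2g\|^2-\|z_v-c_0\|^2=-\frac{15\mu}{2H}+2\langle z_v,c_0\rangle-\|c_0\|^2.$$

The private points contribute $(5+o(1))\mu\theta_v/H$ to $\langle z_v,c_0\rangle$. The word points contribute between $0$ and $2|\Gamma|\omega/H=\mu/(500H)$. For large $H$, the displayed difference is thus $\frac{10\mu}H(\theta_v-\frac34+\varepsilon)$ with $|\varepsilon|\le0.01$. For large $Z$, this gives (R3). ∎

### C.2 Batch $k$-means decodes

Fix $w\in\Gamma$. Call the anchors $(i,w_i)$ *right* and the others *wrong*. Let $A^w$ be the proper clustering in which the right anchors have state $(N,N)$, the wrong anchors have state $(0,0)$, and only $w$ is on. Let $C^w$ be its means.

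**Proposition 1.** *From every $C$ with $\Delta(C,C^w)<10^{-12}W$, the clusterings of batch $k$-means equal $A^w$ from some iteration on.*

**Proof.** Call a position *$u$-good* if its right anchor has state at least $(N-u,N-u)$ and each of its wrong anchors has state at most $(0,u)$. All score estimates below come from Lemma 4.

At a $u$-good position with $u\le N/25$, every $P_j$ of the right anchor exceeds that of each wrong anchor by at least

$$0.99(N-u)-7\mu u>N/2.\tag{6}$$

So no wrong anchor of that position receives a shared point next.

*Step 1: good positions withstand noise.* Suppose a position is $u$-good, with $N/100\le u\le N/50$. For $j\le N-2u$, the right anchor has state at least $(j+u,j)$, so its $P_j$ and $Q_j$ exceed $N/200$. For $j>2u$, each wrong anchor has state at most $(0,j)$, so its $Q_j$ is below $-N/200$.

By (6), (R1) and (R2), the position is $2u$-good next, whichever words are on. This remains true if every score is perturbed by at most $N/1000$.

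*Step 2: the hub recognizes $w$.* Suppose that at least $0.99M$ positions are $(N/25)$-good. Then $\theta_w\ge0.99\cdot0.96>0.9$, while $\theta_v\le0.5+0.01+0.04<0.6$ for $v\ne w$. By (R3), only $w$ is on next.

*Step 3: recognition preserves good positions.* Suppose only $w$ is on, and a position is $u$-good with $u=N/25$. For $j\le N-u$, the right anchor has

$$P_j\ge p_j+0.99(N-u-j)\ge3\qquad\text{and}\qquad Q_j\ge-D/2.$$

For $j>u$, each wrong anchor has $Q_j\le-D/2$. By (6), (R1) and (R2), the position stays $u$-good.

*Step 4: the first two iterations.* Match the centroids of $C$ to those of $C^w$ as in $\Delta$. Every cluster of $A^w$ has weight at least $W$, so every centroid is displaced by less than $10^{-6}$. The first clustering is therefore proper.

The hub and sink centroids are displaced by at most $10^{-5}/W$, because $H,Z\ge W^3$. The number of anchor centroids displaced by more than $10^{-5}/W$ is at most

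$$\frac{10^{-12}W}{W(10^{-5}/W)^2}=\frac M{100}.$$

At a position with no such anchor, the scaled differences of squared distances in Lemma 5 differ from their values at $C^w$ by less than $N/1000$.

Every position of $A^w$ is $(N/100)$-good. By Step 1, at least $0.99M$ positions are $(N/50)$-good in the first clustering and $(N/25)$-good in the second. Steps 2 and 3 now show, by induction, that only $w$ is on from the second clustering onward. From then on, $h_{ia}=1$ at right anchors and $h_{ia}=0$ at wrong ones, in *every* position.

*Step 5: wrong anchors release their shared points.* Suppose a wrong anchor has state at most $(s,s)$, where $0\le s\le N$. For $j\ge s-L$,

$$Q_j\le Q_j(j+L,j+L)\le-D/2+1.1L<-D/4.$$

If its state is at most $(s,s-L)$, then also, for $j\ge s$,

$$P_j\le P_j(j,j-L)\le p_j-3\mu\min(j,L)\le-1.$$

The first estimate, with $s=N$, shows that after one iteration the state is at most $(N,N-L)$. The two together show that a state at most $(s,s-L)$ is followed by a state at most $(s-1,s-1-L)$. So every wrong anchor reaches $(0,0)$ and stays there, with all $P_j\le-1$.

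*Step 6: right anchors collect the shared points.* After that time, suppose a right anchor has state at least $(s,s)$, where $0\le s\le N$. For $j\le s+1+L$,

$$Q_j\ge Q_j(j-L-1,j-L-1)\ge-D/2-1.1(L+1)>-3D/4.$$

If its state is at least $(s,s+L)$, then also, for $j\le s+1$,

$$P_j\ge P_j(j-1,j-1+L)\ge p_j-1.01+3\mu\min(L-1,N-j)\ge1.$$

The first estimate, with $s=0$, shows that after one iteration the state is at least $(0,L)$. The two together show that a state at least $(s,s+L)$ is followed by a state at least $(s+1,s+1+L)$. So every right anchor reaches $(N,N)$ and stays there. The clustering is then $A^w$. ∎

**Proof of Theorem 3.** Since $k\ge b^{-3}$, the upper bounds follow from Theorem 2.

For the lower bound on $\mathcal N$, take

$$W=\Big\lfloor\frac{10^{-12}}{2b}\Big\rfloor,\qquad q=\Big\lfloor\frac{k-2}M\Big\rfloor-1.$$

For small $b_0$, the integer $W$ is large enough and $q\ge k^{1/3}\ge16$. Add $k-(Mq+M+2)$ further posts of weight $W$, far from each other and from all other points. They form their own clusters throughout the proof of Proposition 1, which is otherwise unchanged.

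By Proposition 1, the solutions $C^w$ for $w\in\Gamma$ are distinct stationary points. Placing the centroids of $A^w$ at the posts shows that

$$\phi(C^w)\le1.1M+26Mq\mu+2|\Gamma|\omega\le2W^2.$$

Hence $b\,\phi(C^w)\le10^{-12}W$, and every $C^w$ is $b$-wide. This gives

$$\mathcal N(k,b)\ge q^{M/4}\ge k^{W^2/12}=k^{\Omega(1/b^2)}.$$

For the lower bound on $\mathcal N_1$, let $j=\lfloor1/(20b)\rfloor$, and let $X$ be the $k+j$ vertices of a regular simplex with unit edges. Consider any partition into $j$ pairs and $k-j$ singletons. Its cost is $j/2$, so $b\phi^*\le1/40$.

Each point is within $1/2$ of its own centroid and at least $\sqrt3/2$ from the others. In the ball of Definition 2, every centroid moves by less than $1/6$. Since $\sqrt3/2-1/2>1/3$, the means of the partition are $b$-wide in one step. Fixing $j$ vertices and choosing their partners among the other $k$ gives at least $(k/2)^j=k^{\Omega(1/b)}$ such partitions. ∎
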